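# Online Restless Bandits with Long-Term Fairness Constraints: The Violation Can Be Exponentially Small but Not Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

In restless multi-armed bandits with long-term fairness constraints (RMAB-F), a decision maker activates $B$ of $N$ Markovian arms per epoch and owes arm $n$ a fraction $\eta_n$ of the epochs. Wang, Xiong and Li (2024) state $\tilde O(\sqrt T)$ bounds on the reward regret and the expected fairness violation when the dynamics are unknown. We determine how far the violation can be reduced. Let $\gamma=B-\sum_n\eta_n$ be the spare budget, and require the expected violation to stay below $V$ at every epoch. We prove that, for ergodic arms, the minimax reward regret is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt T+\log^+\frac1{V+\gamma}\Big\}\Big).$$
Thus, without spare budget, the least violation compatible with $\tilde O(\sqrt T)$ regret is $\exp(-\tilde\Theta(\sqrt T))$, and zero violation forces linear regret. The lower bound shows that an exactly fair learner must ignore the current state of any arm that it cannot influence. The upper bound is a black-box reduction, Fair-Prepay, which needs no strict feasibility.

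## 1 Introduction

The restless multi-armed bandit (Whittle 1988) describes a decision maker (DM) who shares a limited resource among arms whose states keep changing. A reward-maximizing DM may starve some arms. Wang, Xiong and Li (2024) therefore introduced RMAB-F, in which every arm is owed a minimum fraction of the epochs, and studied it with unknown dynamics. For their algorithm Fair-UCRL they state $\tilde O(\sqrt T)$ bounds on both reward regret and fairness violation. They also propose G-Fair-UCRL, which removes the violation by forcing activations.

How small can the violation be if the reward regret is to stay near $\sqrt T$? The usual method tightens the constraints, and pays a factor inversely proportional to a Slater gap (e.g., Liu et al. 2021). However, the most natural quotas are the equal shares $\eta_n=B/N$. These exhaust the budget, so nothing can be tightened. Zero violation may still look attainable, because the constraints involve only the DM's own actions and a lottery satisfies them exactly.

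We answer the question up to logarithmic factors (Theorem 1), for guarantees that hold at every epoch.

- **Zero violation is incompatible with learning.** Suppose that the quotas exhaust the budget, and that some arm evolves independently of the actions, as a fading channel does. An exactly fair learner must activate this arm independently of its current state, at every epoch. This holds however small the uncertainty about the kernel is (Theorem 2).
- **Exponentially small violation is nearly free.** Fair-Prepay turns a learner with $\tilde O(\sqrt T)$ regret and violation into one with $\tilde O(\sqrt T)$ regret and violation $e^{-\sqrt T}$ (Theorem 3). It applies to general action-dependent arms, and the exponent is optimal up to logarithmic factors.
- **The spare budget matters only through its logarithm.** Zero violation costs an additive $\tilde\Theta(\log(1/\gamma))$. In a two-channel example with mixing time of order $\tau$, the cost is $\Theta(\tau\log(1/\gamma))$ up to absolute constants (Theorem 4).

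To our knowledge, neither the lower bound nor a vanishing violation bound without strict feasibility was known. Related work and complete proofs are in the appendices. No theorem of Wang, Xiong and Li is used.

## 2 Model and Problem Formulation

### 2.1 RMAB with Long-Term Fairness Constraints

There are $N$ arms with state space $\{1,\dots,S\}$, $S\ge2$, and fixed initial states. At epoch $t$ the DM observes all states $s_n(t)$ and chooses $a_n(t)\in\{0,1\}$ with $\sum_na_n(t)=B$, where $1\le B<N$. Arm $n$ then moves according to $P_n(\cdot\mid s_n(t),a_n(t))$. An active arm yields a reward $r_n(t)\in[0,1]$ whose law depends on its state, and a passive arm yields $0$. Given the states and actions, all rewards and transitions are independent. We spend the whole budget, as Fair-UCRL does. The lower bounds also hold, with the same proofs, if fewer than $B$ arms may be activated.

Arm $n$ has a quota $\eta_n\in(0,1)$, and the *spare budget* is $\gamma=B-\sum_n\eta_n\ge0$. Let $\mu^*$ be the optimal long-run average reward among policies with $\liminf_T\frac1T\mathbb E\sum_{t\le T}a_n(t)\ge\eta_n$ for all $n$. Define
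$$\bar\eta_n=\eta_n+\gamma\,\frac{1-\eta_n}{\sum_i(1-\eta_i)},\qquad \kappa=\min_n\min\{\bar\eta_n,1-\bar\eta_n\}>0 .$$
Then $\sum_n\bar\eta_n=B$ and $\bar\eta_n-\eta_n\ge\kappa\gamma/N$. For equal quotas $\bar\eta_n=B/N$, so $\kappa$ does not depend on $\gamma$.

For $x\in[0,1]^N$ with sum $B$, *playing $x$* means drawing $B$ arms afresh with inclusion probabilities $x_n$, for example by systematic sampling (Madow 1949). *Blind play* means playing $\bar\eta$.

### 2.2 Online Settings

The kernels and reward laws are unknown. We use the two regrets of Wang, Xiong and Li:
$$\Delta^R_T=T\mu^*-\mathbb E\sum_{t\le T}\sum_nr_n(t),\qquad \Delta_t^{n,F}=t\eta_n-\mathbb E\sum_{i\le t}a_n(i).$$

**Definition 1.** An algorithm is *$V$-fair* on a class of models if $\Delta_t^{n,F}\le V$ for every arm $n$, every $t\le T$ and every model in the class.

The algorithm may know $T$, $V$ and the class. Requiring the bound at every $t$ matters, since a single known deadline can be met by repaying the deficit just before it. Any algorithm that guarantees violation $V$ without being told the horizon is $V$-fair.

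Since $\sum_n\Delta_t^{n,F}\ge-\gamma t$, a $V$-fair algorithm obeys the two-sided bound
$$-(N-1)V-\gamma t\le\Delta_t^{n,F}\le V.\tag{1}$$

We write $\mathcal M_p$ for the class of models whose transition probabilities are all at least $p$.

## 3 The Optimal Trade-off and Its Lower Bound

**Theorem 1.** *Let $0<p<1/S$, $T\ge2$, $V\ge0$ and $\Lambda=\max\{0,\log\frac1{V+\gamma}\}\in[0,\infty]$. There are $c,C>0$, depending only on $N,S,p,\kappa$, such that:*

1. *Every algorithm that is $V$-fair on $\mathcal M_p$ has, on some model in $\mathcal M_p$,*
$$\Delta_T^R\ge c\min\{T,\sqrt T+\Lambda\}.$$
2. *Some algorithm is $V$-fair on all models, ergodic or not, and has, on every model in $\mathcal M_p$,*
$$\Delta_T^R\le C\min\{T,\sqrt{T\log T}+\Lambda\log T\}.$$

The term $\Lambda$ comes from the following structural result. Call an arm *exogenous* if its kernel does not depend on the action.

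**Theorem 2.** *Let $\mathcal U$ be a nonempty open set of $S\times S$ stochastic matrices. Let arm $n$ be exogenous with kernel $P$, and fix all other kernels and all reward laws. There is $C_0=C_0(\mathcal U)\ge e$ such that every algorithm that is $V$-fair for all $P\in\mathcal U$ satisfies*
$$\big|\mathbb P(a_n(t)=1,\ s_n(t)=s)-\eta_n\,\mathbb P(s_n(t)=s)\big|\le C_0^{\,t}\,(NV+\gamma t)$$
*for every stochastic matrix $P$, every state $s$ and every $t\le T$. In particular, if $V=\gamma=0$, then $a_n(t)$ is independent of $s_n(t)$.*

*Proof sketch.* The expected excess activation $\mathbb Ea_n(t)-\eta_n$ is a polynomial in $P$. By (1) it is small on $\mathcal U$, so it is controlled even at matrices with negative entries. For an eigenvector $h$ of $P$, we evaluate it at the signed Doob transform of $P$ by $h$. Up to a scalar, the value is $\mathbb E[(a_n(t)-\eta_n)h(s_n(t))]$. Appendix B gives the full proof.

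The resulting loss can be almost the entire reward. Take $B=1$ and $\eta_n=1/N$. Let each arm be good (reward 1) with probability $1/N$ and bad (reward 0) otherwise, independently over time. Then $\mu^*\ge1-1/e$. An algorithm that is $0$-fair on any neighborhood of this model earns exactly $1/N$ at each epoch $t\ge2$.

The lower bound does not rely on a deterministic initial state.

**Proposition 1.** *Let $N=2$, $B=1$, $S=3$ and $\eta=(\frac12,\frac12)$. Part 1 of Theorem 1 remains true if the initial states are drawn independently from any fixed known distributions.*

**Remark 1.** When $\gamma=0$, the forced activations of G-Fair-UCRL fill every episode, so it never uses the states. Theorem 2 shows that on exogenous arms every $0$-fair algorithm earns the same as this lottery. We leave open whether exact fairness permits sublinear regret on classes in which every arm responds to the actions.

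## 4 Fair-Prepay and Regret Analysis

The reduction needs ergodic arms and an ordinary learner.

**Assumption 1.** There are an integer $\tau\ge1$ and $p>0$ with the following property. From any initial states and under any algorithm, given the history through the actions of epoch $t$, we have $s_n(t+\tau)=s$ with probability at least $p$, for all $n$ and $s$.

The class $\mathcal M_p$ satisfies this with $\tau=1$.

**Definition 2.** Let $G\ge B$. A *$G$-learner* for a class is a family of algorithms $(\mathcal A_m)_{m\le T}$ such that, on every model in the class and from any initial states:

- for each $u\le m$, the first $u$ epochs of $\mathcal A_m$ earn at least $u\mu^*-G\sqrt m$ in expectation;
- with probability at least $1-m^{-1/2}$, the *total deficit* $\sum_n\big(u\eta_n-\sum_{t\le u}a_n(t)\big)^+$ is at most $G\sqrt m$ for all $u\le m$.

### 4.1 The Fair-Prepay Algorithm

Fair-Prepay begins with a *prologue* of random, heavy-tailed length. It then restarts the learner in consecutive *blocks* with random boundaries. A run that is still in its prologue tilts its activation probabilities so as to cancel the expected deficit of the runs that have already left.

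Assume $V+\gamma>0$ and set
$$L=\max\Big\{1,\log\frac{4SN^2T^2}{V+\kappa\gamma/N}\Big\},\quad \ell=\tau\Big\lceil\frac Lp\Big\rceil,\quad q=\Big\lceil\frac{32}{p\kappa}\Big\rceil,\quad \Gamma=\frac{96qG}{\kappa},\quad m_j=2^j\ell.\tag{2}$$
Let $J$ be the least $j\ge0$ with $qm_j\ge T$. If $J=0$, play blindly throughout.

**Blocks.** For $d\in\mathbb R^N$ with $\sum_nd_n\le0$, write $d=d^+-d^-$ and put
$$\Psi(d)=d^+-\frac{\|d^+\|_1}{\|d^-\|_1}\,d^-,\qquad\Psi(0)=0 .$$
Then $\Psi(d)\ge d$ coordinatewise, $\Psi(d)$ sums to zero, $\Psi(d)^+=d^+$, and $\|\Psi(d)\|_\infty\le\|d^+\|_1$.

A block of *stage* $j<J$ has length $U$ uniform on $\{m_j+1,\dots,2m_j\}$. It keeps the account
$$D(u)=u\eta-\sum_{i\le u}x(i).$$
Here $x(i)$ is the action vector if the learner acts at the block's $i$-th epoch, and otherwise the probability vector played. Let $K=\lceil3G\sqrt{m_j}/\kappa\rceil$. If $U\le\ell+K$, the block is played blindly. Otherwise it has three steps.

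1. Play blindly for $\ell$ epochs.
2. Run a fresh copy of $\mathcal A_{2m_j}$ until its own total deficit exceeds $G\sqrt{2m_j}$ or only $K$ epochs remain. Let $d$ be the value of $D$ at that moment.
3. Play $\bar\eta+\Psi(d)/K$ for $K$ epochs, and then play blindly to the end of the block.

The block's *profile* is $Y(u)=\Psi(D(u))$ for $0\le u\le U$, and $Y(u)=0$ for all other integers $u$.

**Schedule.** There are $q$ blocks in each stage $j=0,\dots,J-1$, numbered $k=1,\dots,qJ$, with independent lengths $U_k$. Let $U_0$ be one more independent stage-0 length. Put $b_1=(q-1)\ell+U_0$ and $b_{k+1}=b_k+U_k$. Block $k$ occupies the epochs in $(b_k,b_{k+1}]$. Put $\beta_j=b_{qj+1}$ for $0\le j\le J$, so that stage $j$ begins after epoch $\beta_j$. By induction,
$$qm_j\le\beta_j\le2qm_j,\qquad\text{and}\qquad qm_j\le b_k\le4qm_j-2m_j\ \text{ for $k$ in stage $j$}.\tag{3}$$

Independently draw an *entry stage* $I\in\{0,\dots,J\}$ with $\mathbb P(I\ge j)=\min\{1,\Gamma/\sqrt{m_j}\}$ for $1\le j\le J$. The following numbers do not depend on the model:
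$$\pi_j=\mathbb P(I\le j),\qquad e_t=\mathbb P(\beta_I\ge t),\qquad \nu_j(b)=\sum_{k\text{ in stage }j}\mathbb P(b_k=b).$$
Note that $e_t>0$ for $t\le T$, because $\beta_J\ge T$.

**Prologue.** Represent the environment by one i.i.d. *list* of (reward, next state) pairs for each triple $(n,s,a)$. The $i$-th visit to a triple reads the $i$-th entry of its list.

For each $j<J$, let $\hat Y_j$ be the profile of a *simulated* stage-$j$ block. The simulation starts from the initial states, uses private randomness (also for its length), and reads each list from the beginning. Let $\mathcal E_j$ be the event that the prologue has read at least $2m_j$ entries of every list by epoch $qm_j$. On this event the DM can compute $\hat Y_j$. Define
$$Z_j(t)=\pi_j\sum_u\nu_j(t-u)\,\hat Y_j(u).$$
At epoch $t$ the prologue plays
$$\bar\eta+\frac1{e_t}\sum_{j<J}\mathbf 1_{\mathcal E_j}\big(Z_j(t)-Z_j(t-1)\big).\tag{4}$$
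By (3), $Z_j(t)=0$ for $t\le qm_j$. Hence (4) uses only data that have already been observed.

> **Algorithm 1: Fair-Prepay**
> 1. Draw the lengths $U_k$ and the entry stage $I$.
> 2. For $t=1,\dots,\beta_I$, play (4).
> 3. Execute the blocks of stages $I,\dots,J-1$ in order.
>
> Stop whenever epoch $T$ has been played.

**Remark 2.** Dividing a correction by the tail probability of a random level is an idea from unbiased Monte Carlo estimation (Rhee and Glynn 2015). The difficulty here is that the corrected quantity must remain a probability vector. The random block boundaries ensure this. They spread a profile of height about $\sqrt t$ over about $t$ epochs, so a prologue that survives to time $t$ with probability about $1/\sqrt t$ can absorb it.

### 4.2 Regret Analysis of Fair-Prepay

**Theorem 3.** *Suppose that a class satisfies Assumption 1 and has a $G$-learner, and let $V+\gamma>0$ and $T\ge2$. From any initial states, Fair-Prepay is $V$-fair on the class and satisfies, with an absolute implied constant,*
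$$\Delta_T^R=O\Big(\frac{BG\sqrt T}{p^{3/2}\kappa^{5/2}}+\frac{B\tau L\log T}{p^2\kappa}\Big).$$

The overhead of the reduction is polynomial in all parameters. For part 2 of Theorem 1 we use a standard optimistic learner on the joint state space, whose constant $G$ and running time are exponential in $N$. Any better learner can be substituted. As in the definition of $\Delta_t^{n,F}$, the guarantee concerns expected activation counts, and individual runs still fluctuate.

### 4.3 Proof Sketch of Theorem 3

The proof, given in Appendix C, rests on three lemmas. The first says that the profile dominates the block's deficit and nearly forgets the starting states.

**Lemma 1.** *In a stage-$j$ block, step 3 plays a valid probability vector. Each $Y(u)$ sums to zero and vanishes unless $0<u<2m_j$. For all $u\ge0$,*
$$D(\min\{u,U\})\le Y(u),\qquad\|Y(u)\|_\infty\le\min\{3G\sqrt{m_j},\,NT\}.$$
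*Changing the starting states changes each coordinate of $\mathbb EY(u)$ by at most $2N^2Te^{-L}$.*

The other two say that the prologue is well defined and collects enough data.

**Lemma 2.** *The vector (4) always sums to $B$ and lies in $[\kappa/2,1-\kappa/2]^N$.*

**Lemma 3.** *If the prologue is run for all $T$ epochs, then $\mathbb P(\mathcal E_j^c)\le2NS\tau e^{-L}$ for each $j<J$.*

Up to errors of order $e^{-L}$, the executed blocks add at most $\sum_j\mathbb EZ_j(t)$ to the violation, and the prologue subtracts the same amount. The prologue has expected length $\tilde O(\sqrt T+L)$.

## 5 An Example: Two Markov Channels

We next identify the dependence on the mixing time. Fix an integer $\tau\ge12$. In the class $\mathcal C_\tau$ there are two exogenous arms, $B=1$, and $\eta_1=\eta_2=(1-\gamma)/2$. Each arm has states $\{0,1\}$, starts in $0$, and pays its state when active. Arm $n$ switches state with an unknown probability $\theta_n\in[1/\tau,3/\tau]$.

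Every model in $\mathcal C_\tau$ has $\mu^*=3/4$ and the same optimal policy: activate the arm in the higher state, and break ties uniformly. So the DM has no policy to learn.

If the $\theta_n$ were known, fairness would cost nothing. At each epoch, either arm is strictly better with probability at most $1/2$. The tie-breaking probability can therefore be tuned to activate each arm with probability exactly $1/2$.

**Theorem 4.** *There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Let $T\ge\tau$ and $\varepsilon=V/\tau+\gamma\le\varepsilon_0$, and put $R=\min\{T,\tau\log(1/\varepsilon)\}$. Every algorithm that is $V$-fair on $\mathcal C_\tau$ has $\Delta_T^R\ge cR$ on every model in $\mathcal C_\tau$. Some $V$-fair algorithm has $\Delta_T^R\le CR$ on every model in $\mathcal C_\tau$.*

The class $\mathcal C_\tau$ satisfies Assumption 1 with $p=0.4$. So the factor $\tau$ multiplying $L$ in Theorem 3 is necessary.

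## References

- Altman, E. 1999. *Constrained Markov Decision Processes*. Chapman & Hall.
- Chen, L.; Jain, R.; and Luo, H. 2022. Learning infinite-horizon average-reward Markov decision process with constraints. *ICML*.
- Denny, J. L.; and Wright, A. L. 1978. On tests for Markov dependence. *Z. Wahrsch. Verw. Gebiete* 43: 331–338.
- Herlihy, C.; Prins, A.; Srinivasan, A.; and Dickerson, J. P. 2023. Planning to fairly allocate: Probabilistic fairness in the restless bandit setting. *KDD*.
- Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- Li, D.; and Varakantham, P. 2022. Efficient resource allocation with fairness constraints in restless multi-armed bandits. *UAI*.
- Liu, T.; Zhou, R.; Kalathil, D.; Kumar, P. R.; and Tian, C. 2021. Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*.
- Madow, W. G. 1949. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20.
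- Moitra, A.; and Saks, M. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.
- Palma, A. 2006. On completeness of random transition count for Markov chains. *J. Appl. Anal.* 12.
- Patil, V.; Ghalme, G.; Nair, V.; and Narahari, Y. 2021. Achieving fairness in the stochastic multi-armed bandit problem. *JMLR* 22.
- Rhee, C.-H.; and Glynn, P. W. 2015. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Singh, R.; Gupta, A.; and Shroff, N. B. 2023. Learning in constrained Markov decision processes. *IEEE Trans. Control Netw. Syst.* 10.
- Sood, A.; Jain, S.; and Gujar, S. 2024. Fairness of exposure in online restless multi-armed bandits. arXiv:2402.06348.
- Wang, S.; Xiong, G.; and Li, J. 2024. Online restless multi-armed bandits with long-term fairness constraints. *AAAI*. arXiv:2312.10303.
- Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A.
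- Yu, K.; Bae, S.; and Lee, D. 2026. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.

## Appendix A: Related Work

**Fair bandits.** Patil et al. (2021) enforce quotas at all times in bandits without states. For restless arms, Li and Varakantham (2022) impose quotas on time windows, and Sood, Jain and Gujar (2024) learn merit-proportional activation probabilities. Herlihy et al. (2023) bound each arm's activation probability at every epoch, using a policy that ignores the current states by design. Theorem 2 identifies a setting in which every fair learner has this feature.

**Constrained reinforcement learning.** Liu et al. (2021) obtain zero or bounded violation in episodic problems, with a leading regret term inversely proportional to the Slater gap. Chen, Jain and Luo (2022) obtain bounded violation in strictly feasible ergodic problems. Yu, Bae and Lee (2026) efficiently obtain $\tilde O(\sqrt T)$ regret and violation in weakly communicating problems, again with a Slater gap. These works allow general costs and give high-probability guarantees. Our additive $\log(1/\gamma)$ relies on the features of RMAB-F: the constraints concern only actions, and they are measured in expectation.

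**Completeness and extrapolation.** The transition count of a Markov chain with a fixed initial state is a complete sufficient statistic (Denny and Wright 1978; see also Palma 2006). Since the count determines the final state, the case $V=\gamma=0$ of Theorem 2 can also be deduced from that fact. The trade-off needs a quantitative version, which we prove directly. Chebyshev's extremal inequality and the three-circles theorem are familiar tools for such stability estimates (e.g., Moitra and Saks 2013).

## Appendix B: Proofs of the Lower Bounds

**Lemma 4.** *Let $\mathcal B$ be a ball and $\mathcal K$ a bounded set in a finite-dimensional real affine space. There is $C$ such that $\sup_{\mathcal K}|g|\le C^d\sup_{\mathcal B}|g|$ for every real polynomial $g$ of degree at most $d$.*

*Proof.* Restrict $g$ to lines through the center of $\mathcal B$. By Chebyshev's extremal inequality, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|)^d$ at every real $z$ with $|z|\ge1$. ∎

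### B.1 Proof of Theorem 2

Fix $t$, put $\epsilon=NV+\gamma t$, and let $s^0$ be the initial state of arm $n$. Since the arm is exogenous, its path $\sigma=(\sigma_1,\dots,\sigma_t)$, with $\sigma_1=s^0$, can be drawn in advance. Let $w(\sigma)+\eta_n$ be the probability that $a_n(t)=1$ when the arm is made to follow $\sigma$. This number does not depend on $P$. For a real $S\times S$ matrix $Q$, define
$$F_s(Q)=\sum_{\sigma:\,\sigma_t=s}w(\sigma)\prod_{i<t}Q(\sigma_i,\sigma_{i+1}),\qquad F=\sum_sF_s .$$
These are polynomials of degree at most $t-1$, and the quantity to be bounded is $|F_s(P)|$.

Let $\mathcal R$ be the affine space of real matrices with unit row sums. For $P\in\mathcal U$ we have $F(P)=\Delta_{t-1}^{n,F}-\Delta_t^{n,F}$. By (1), $|F|\le\epsilon$ on a ball in $\mathcal R$.

Suppose that $Q\in\mathcal R$ and $Qh=\lambda h$, where $\lambda\ne0$ and $h$ has no zero entry. Then the matrix
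$$Q^h(s,s')=\frac{Q(s,s')\,h(s')}{\lambda\,h(s)}$$
also lies in $\mathcal R$. The factors of $h$ telescope along each path, which gives
$$\sum_sh(s)F_s(Q)=\lambda^{t-1}h(s^0)\,F(Q^h).\tag{5}$$

Let $H$ be the Vandermonde matrix $H_{ij}=i^{\,j-1}$, and put $Q_*=H\,\mathrm{diag}(1,2,\dots,S)\,H^{-1}$. The first column of $H$ is all ones, so $Q_*\in\mathcal R$. On a small closed ball $\mathcal B\subset\mathcal R$ around $Q_*$, the eigenvalues remain real, simple and nonzero. On this ball a basis of eigenvectors with no zero entries can be chosen continuously. By compactness, the eigenvalues, the eigenvector matrix, its inverse and all the matrices $Q^h$ are bounded uniformly over $Q\in\mathcal B$.

Lemma 4 gives $|F(Q^h)|\le C_1^t\epsilon$ for all these matrices. Solving the $S$ linear equations (5) gives $|F_s(Q)|\le C_2^t\epsilon$ on $\mathcal B$. A second application of Lemma 4, from $\mathcal B$ to the set of all stochastic matrices, gives $|F_s(P)|\le C_0^t\epsilon$. ∎

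### B.2 Proof of Theorem 1, Part 1

Regret is evaluated in models whose transition probabilities all equal $1/S$.

**The term $\sqrt T$.** This is a standard two-point argument. Let $h(1)=1$, $h(2)=-1$, and $h=0$ elsewhere. Put $\delta=\kappa/(4S\sqrt T)$. In model $\xi\in\{\pm1\}$, active rewards are Bernoulli, with mean $\frac12+\xi\delta h(s)$ for arm 1 and mean $\frac12$ for the other arms.

Consider the policy that plays $\bar\eta$ after moving mass $\kappa\xi h(s_1(t))$ from arm 2 to arm 1. It meets the quotas, so $\mu^*\ge B/2+2\kappa\delta/S$.

For any algorithm, the two laws of the history have Kullback–Leibler divergence at most $22\delta^2T$. Their total variation distance is thus at most $4\delta\sqrt T=\kappa/S$. The expected total reward, averaged over $\xi$, is then at most $BT/2+\kappa\delta T/S$. In one of the two models,
$$\Delta_T^R\ge\frac{\kappa^2\sqrt T}{4S^2}.\tag{6}$$

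**The term $\Lambda$.** By (6) we may assume $\Lambda\ge\sqrt T$. Put $\epsilon=NV+\gamma T\le NTe^{-\Lambda}$. Let arm 1 pay $1$ in state $1$, and let all other rewards be zero.

Put $\mu=\min\{1/S,\bar\eta_1\}$. A blind action vector can be coupled with the uniform state $s_1(t)$ so that $\mathbb P(a_1(t)=1,s_1(t)=1)=\mu$. Hence $\mu^*\ge\mu$. Moreover,
$$\mu-\bar\eta_1/S=\min\{(1-\bar\eta_1)/S,\ \bar\eta_1(1-1/S)\}\ge\kappa/S .$$

Apply Theorem 2 with $\mathcal U$ the set of stochastic matrices whose entries all exceed $p$. Let $t_0=\min\{T,\lfloor\Lambda/(2\log C_0)\rfloor\}$. Each epoch $2\le t\le t_0$ earns at most $\bar\eta_1/S+NTe^{-\Lambda/2}$ in expectation.

After $t_0$, arm 1 visits state 1 at most $(T-t_0)/S+1$ times in expectation. By (1), it is activated at most $\bar\eta_1(T-t_0)+\epsilon$ times in expectation. So these epochs earn at most $\mu(T-t_0)+1+\epsilon$.

Since $T^2e^{-\sqrt T/2}$ is bounded, we obtain $\Delta_T^R\ge\kappa t_0/S-C'$ for a constant $C'$. The worst-case regret is at least any convex combination of this bound and (6). A suitable combination absorbs the additive constants and proves the claim. ∎

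### B.3 Proof of Proposition 1

The bound (6) does not depend on the initial laws. Let $\chi$ be the initial law of arm 1, and relabel the states so that $\chi(1)\ge1/3$. Put $h_0=(0,1,-1)$. Let arm 1 be exogenous with mean reward $(1+h_0(s))/2$, and let arm 2 have mean reward $1/2$.

Define $F$ as in B.1, now weighting each path by $\chi(\sigma_1)$. Let $F_{s,s'}$ collect the paths from $s$ to $s'$. Put $Q_\lambda=\lambda\,\mathrm{Id}+(1-\lambda)\mathbf 1\mathbf 1^\top/3$. Every nonzero $h$ with sum zero is an eigenvector of $Q_\lambda$ with eigenvalue $\lambda$. When $\lambda$ and the entries of $h$ are nonzero, telescoping gives
$$\sum_{s,s'}F_{s,s'}(Q_\lambda)\,h(s')\prod_{u\ne s}h(u)=\lambda^{t-1}h(1)h(2)h(3)\,F(Q_\lambda^h).$$

By (1) and Lemma 4, the right side is at most $C_1^tV$ in absolute value on a small ball around $(\lambda,h)=(1,(1,1,-2))$. The left side is a polynomial in $(\lambda,h)$ of degree at most $t+2$. Extrapolating to $(0,h_0)$ shows that, under the kernel $Q_0$,
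$$\Big|\mathbb E\big[(a_1(t)-\tfrac12)\,h_0(s_1(t))\,\mathbf 1\{s_1(1)=1\}\big]\Big|\le C_2^tV .$$

In this model $\mu^*=2/3$. For $t\ge2$, the state $s_1(t)$ is uniform and independent of $s_1(1)$. So epoch $t$ earns at most $2/3$, and also at most
$$\tfrac12+\tfrac16(1-\chi(1))+C_2^tV\le\tfrac23-\tfrac1{18}+C_2^tV.$$
Summing over $t$ gives $\Delta_T^R\ge c'\min\{T,\Lambda\}-C'$. We combine this with (6) as before. ∎

## Appendix C: Proof of Theorem 3

If $J=0$, blind play is $0$-fair and has regret at most $BT\le Bq\ell$. So assume $J\ge1$. Then $2m_j\le qm_j<T$ for $j<J$, and $qm_J<2T$. Also $qJ\tau\le q2^{J-1}\ell<T$.

### C.1 Proof of Lemma 1

The coordinates of $D(u)$ sum to $-\gamma u\le0$, so $\Psi(D(u))$ is defined. Blind play never increases a coordinate of $D$. In particular, the profile of an entirely blind block is zero.

During step 2, $\|D^+\|_1$ is at most the learner's own total deficit, which grows by at most $B\le G$ per epoch. Hence
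$$\|D^+\|_1\le G\sqrt{2m_j}+G\le3G\sqrt{m_j}.$$
It follows that $\|\Psi(d)/K\|_\infty\le\kappa$, so step 3 is valid.

After $i\le K$ epochs of step 3,
$$D\le d-\tfrac iK\Psi(d)\le\big(1-\tfrac iK\big)\Psi(d).$$
So the bound on $\|D^+\|_1$ persists, and $D(U)\le0$. We also have $\|D^+\|_1\le BU\le NT$ throughout. All the pathwise claims now follow from the properties of $\Psi$.

The law of the profile depends on the starting states only through the law of the states after step 1. Condition on the blind actions of that step. The arms are then independent time-inhomogeneous chains, whose $\tau$-step transition probabilities are all at least $p$. For two choices of starting states, the laws after step 1 are therefore within total variation distance $N(1-p)^{\ell/\tau}\le Ne^{-L}$. Multiplying by $2NT$ gives the last claim. ∎

### C.2 Proof of Lemma 2

Each $\hat Y_j(u)$ sums to zero, so (4) sums to $B$. By (3) and Lemma 1, the increment $Z_j(t)-Z_j(t-1)$ vanishes unless $\pi_j>0$ and $qm_j<t\le4qm_j$. At most two values of $j$ qualify. Fix one of them.

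For $k$ in stage $j$, the variable $b_k$ is the sum of $U_{k-1}$ and an independent variable, and $U_{k-1}$ is uniform on at least $m_j/2$ consecutive integers. Thus $\sum_b|\nu_j(b)-\nu_j(b-1)|\le4q/m_j$, and
$$\|Z_j(t)-Z_j(t-1)\|_\infty\le3G\sqrt{m_j}\cdot\frac{4q}{m_j}=\frac{12qG}{\sqrt{m_j}} .$$

Since $\pi_j>0$, we have $\Gamma<\sqrt{2m_j}$. By (3), $\beta_{\min\{j+2,J\}}\ge t$. Hence
$$e_t\ge\mathbb P(I\ge\min\{j+2,J\})\ge\frac{\Gamma}{2\sqrt{m_j}} .$$
Each of the two terms in (4) therefore has sup norm at most $24qG/\Gamma=\kappa/4$. ∎

### C.3 Proof of Lemma 3

Fix $(n,s,a)$. By Assumption 1 and Lemma 2, given the history through epoch $t$, this triple is visited at epoch $t+\tau$ with probability at least $p\kappa/2$.

Split the epochs $\tau+1,\dots,qm_j$ into $\tau$ residue classes. Each class has at least $qm_j/(2\tau)$ elements. The number of visits in one class therefore dominates a binomial variable with mean at least $8m_j/\tau$. By the Chernoff bound, it is below $4m_j/\tau$ with probability at most $e^{-m_j/\tau}\le e^{-L}$. A union bound over the classes and the $2NS$ triples finishes the proof. ∎

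### C.4 Fairness Violation Regret

Fix $t\le T$. All vector inequalities below are coordinatewise. Every epoch up to $T$ lies in the prologue or in an executed block.

**The prologue.** Imagine the prologue run for all $T$ epochs. This process is independent of $I$ and of the $U_k$, and the algorithm follows it until epoch $\beta_I$. By (4), its contribution to $(\Delta_t^{n,F})_n$ is exactly
$$\sum_{i\le t}e_i(\eta-\bar\eta)-\sum_j\mathbb E\big[\mathbf 1_{\mathcal E_j}Z_j(t)\big].$$
We have $e_1=1$ and $\|Z_j(t)\|_\infty\le qNT$. By Lemma 3, the contribution is at most
$$-\frac{\kappa\gamma}N-\sum_j\mathbb EZ_j(t)+2qJ\tau SN^2Te^{-L}.\tag{7}$$

**The blocks.** Put $y_j=\mathbb E\hat Y_j$. The lists are i.i.d., so $y_j$ is exactly the mean profile of a stage-$j$ block started from the initial states. This identity involves no conditioning on $\mathcal E_j$.

Block $k$ of stage $j$ is executed if and only if $I\le j$. Condition on $I\le j$, on $b_k$, and on the history before the block. The length $U_k$ is still uniform, and the block uses no earlier data. Its expected deficit at epoch $t$ equals the expected value of its account. By Lemma 1, this is at most $y_j(t-b_k)+2N^2Te^{-L}$.

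Since $I$ and $b_k$ are independent, the blocks together contribute at most
$$\sum_j\pi_j\sum_b\nu_j(b)\,y_j(t-b)+2qJN^2Te^{-L}=\sum_j\mathbb EZ_j(t)+2qJN^2Te^{-L}.\tag{8}$$

Adding (7) and (8), and using $qJ\tau\le T$ and (2), we obtain
$$\Delta_t^{n,F}\le-\frac{\kappa\gamma}N+4SN^2T^2e^{-L}\le V .$$

### C.5 Reward Regret

An epoch loses at most $B$. By (3), the expected length of the prologue is at most
$$\mathbb E\beta_I\le2q\ell+\sum_{j=1}^J2qm_j\frac{\Gamma}{\sqrt{m_j}}=O\big(q\ell+\Gamma\sqrt{qT}\big).$$

Now consider an executed block of stage $j$, and condition on its position, length and starting states. At most $\ell+K$ of its epochs are not scheduled for the learner. The learner is scheduled for a fixed number $u\le2m_j$ of epochs up to time $T$. An uninterrupted run would lose at most $G\sqrt{2m_j}$ over those epochs. An interruption has probability at most $(2m_j)^{-1/2}$ and costs at most $2Bm_j$. So the block loses $O(B\ell+BG\sqrt{m_j}/\kappa)$.

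Summing over the $qJ$ blocks, with $J=O(\log T)$, gives
$$\Delta_T^R=O\big(Bq\ell\log T+B\Gamma\sqrt{qT}\big).$$
Substituting (2) proves Theorem 3. ∎

## Appendix D: Proof of Theorem 1, Part 2

Constants in this appendix depend only on $N,S,p,\kappa$. We first supply a learner by the standard optimistic argument (Jaksch, Ortner and Auer 2010; Singh, Gupta and Shroff 2023).

**Lemma 5.** *The class $\mathcal M_p$ has a $G$-learner with $G=O(\sqrt{\log T})$.*

*Proof.* View the arms as one MDP with joint states $\mathbf s$ and joint actions $\mathbf a$. All its transition probabilities are at least $p^N$. Hence $\mu^*$ does not depend on the initial state and is attained by a stationary randomized policy (Altman 1999, Chapter 4).

Start a new episode whenever the visit count of some pair $(\mathbf s,\mathbf a)$ has doubled, as in UCRL2. A pair with $k$ visits before the episode receives the radius $\delta=C\sqrt{\log T/\max\{1,k\}}$. For $C$ large, with probability at least $1-1/(2T)$, all empirical rows (in $\ell_1$) and mean rewards are always within their radii of the truth. We work on this event.

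At the start of each episode, choose a joint kernel $\tilde P\ge p^N$ and rewards $\tilde r\in[0,B]$ within the radii, together with a stationary policy $\tilde\pi$ that meets the quotas under $\tilde P$. Choose them to maximize the average reward, and play $\tilde\pi$. (If there is no candidate, play blindly.) The true model is a candidate. So under $(\tilde P,\tilde\pi)$, the gain of $\tilde r$ is at least $\mu^*$ and the gain of $a_n$ is at least $\eta_n$.

Let $g$ be one of the functions $\tilde r,a_1,\dots,a_N$, and let $\tilde\mu_g$ be its gain. The Poisson equation
$$\tilde\mu_g+v(\mathbf s)=\sum_{\mathbf a}\tilde\pi(\mathbf a\mid\mathbf s)\,(g+\tilde Pv)(\mathbf s,\mathbf a)$$
has a solution with $\|v\|_\infty\le Bp^{-N}$. Therefore
$$\tilde\mu_g-g(\mathbf s_t,\mathbf a_t)=v(\mathbf s_{t+1})-v(\mathbf s_t)+\big((\tilde P-P)v\big)(\mathbf s_t,\mathbf a_t)+\xi_t,$$
where the $\xi_t$ are bounded martingale differences.

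Sum over $t\le u\le m$. The first term telescopes within each of $O(\log 2m)$ episodes. The second term and the reward estimation error are both $O(\delta)$, and the radii sum to $O(\sqrt{m\log T})$ by the doubling rule. By the maximal Azuma inequality, with probability at least $1-1/(2T)$, all partial sums of all $N+1$ martingales are $O(\sqrt{m\log T})$. The two failure events cost at most $Bm/T\le B$ in expected reward. Both requirements of Definition 2 follow. ∎

Blind play is $0$-fair and has regret at most $BT$. So we may assume $V+\gamma>0$. Replacing $V$ by $\min\{V,1\}$ does not change $\Lambda$, so we may also assume $V\le1$. Take $L$ and $q$ from (2). Then $e^{-L}\le1/T$ and $L\le\Lambda+O(\log T)$.

To obtain fairness on all models, we add a test. Let $k=\lceil12L/p\rceil$ and play blindly for $qk=O(L)$ epochs. If fewer than two epochs remain, finish blindly. Otherwise, *accept* if every list has been read at least $k$ times and every state occurs at least $pk/2$ times among the first $k$ entries of every list. On acceptance, start Fair-Prepay afresh for the remaining epochs, tuned to $\mathcal M_{p/4}$. On rejection, continue blindly.

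**Fairness.** On a model in $\mathcal M_{p/4}$, both continuations are $V$-fair, and the test phase has nonpositive expected deficit. Any other model has a transition probability below $p/4$. By the Chernoff bound, it is accepted with probability at most $e^{-pk/12}\le e^{-L}$. Its violation is therefore at most $-\kappa\gamma/N+Te^{-L}\le V$.

**Regret.** By the Chernoff bound and the argument of Lemma 3, a model in $\mathcal M_p$ is rejected with probability $O(e^{-L})=O(1/T)$. Theorem 3 and Lemma 5 then give
$$\Delta_T^R=O\big(\sqrt{T\log T}+L\log T\big)=O\big(\sqrt{T\log T}+\Lambda\log T\big).\qquad∎$$

## Appendix E: Proof of Theorem 4

Put $\lambda_n=1-2\theta_n\in[\frac12,1)$. Then $\mathbb Es_n(t)=(1-\lambda_n^{t-1})/2\le1/2$, so no epoch earns more than $3/4$ in expectation. Take $\varepsilon_0=e^{-524}$; we have not optimized the constants.

**Lower bound.** Let $t_0=\min\{T,\ \tau\lfloor\log(1/\varepsilon)/524\rfloor\}$, so that $t_0\ge\tau$. Fix a model and an arm $n$. Regard that arm's switching probability as a variable $\theta$, and keep the other arm fixed. As in B.1,
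$$F_t(\theta):=\mathbb E_\theta a_n(t)-\eta_n=\sum_\sigma w_t(\sigma)\,\theta^{k(\sigma)}(1-\theta)^{t-1-k(\sigma)},$$
where $k(\sigma)$ counts the switches of the path $\sigma$ and $|w_t|\le1$. For complex $\theta$, this gives $|F_t(\theta)|\le(1+2|\theta|)^{t}$.

The current state is the parity of $k(\sigma)$. So, with $\theta'=-\theta_n/\lambda_n$, we have in the fixed model
$$\lambda_n^{t-1}F_t(\theta')=\mathbb E\big[(a_n(t)-\eta_n)(-1)^{s_n(t)}\big].\tag{9}$$

Define
$$g(z)=\frac1{t_0}\sum_{t\le t_0}\lambda_n^{t-1}F_t\Big(\frac{2+z}\tau\Big).$$
For $z\in[-1,1]$, (1) bounds the partial sums of the $F_t$ in absolute value by $V+\gamma t_0\le\varepsilon t_0$. The weights $\lambda_n^{t-1}$ decrease from $1$, so summation by parts gives $|g|\le\varepsilon$ on $[-1,1]$.

Substitute $z=(\zeta+\zeta^{-1})/2$. On $|\zeta|=1$ we have $|g|\le\varepsilon$. On $|\zeta|=256$ we have $|z|\le129$, and hence $|g|\le e^{262t_0/\tau}$. The point $z'=\tau\theta'-2$ lies in $[-8,-2]$, so it corresponds to some $\zeta$ with $1<|\zeta|<16$. Hadamard's three-circles theorem gives
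$$|g(z')|\le\sqrt\varepsilon\,e^{131t_0/\tau}\le\varepsilon^{1/4}.$$

Using $s=(1-(-1)^s)/2$ and (9), we obtain
$$\sum_{t\le t_0}\mathbb E[a_n(t)s_n(t)]\le\frac{t_0}4+\frac{t_0}2\big(\varepsilon+\varepsilon^{1/4}\big).$$
The two arms together thus earn at most $5t_0/8$ in the first $t_0$ epochs. Later epochs earn at most $3/4$ each. Hence $\Delta_T^R\ge t_0/8$.

**Upper bound.** Play blindly for $t_1=\tau\lceil\log(1/\varepsilon)\rceil$ epochs, or throughout if $t_1\ge T$. Afterwards activate the arm in the higher state, breaking ties uniformly.

For $t>t_1$, arm 1 is activated with probability
$$\tfrac12+\tfrac12\big(\mathbb Es_1(t)-\mathbb Es_2(t)\big)\ge\tfrac12-\tfrac14\lambda_1^{t-1},$$
and likewise for arm 2. Moreover, $\sum_{t>t_1}\lambda_n^{t-1}\le\frac\tau2e^{-2t_1/\tau}\le\tau\varepsilon/2$. So the violation is nonpositive up to $t_1$, and at most $\tau\varepsilon/8-\gamma\tau/2\le V$ afterwards.

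Epoch $t>t_1$ loses at most $\frac34\max_n\lambda_n^{t-1}$ in reward. The total regret is therefore at most $\min\{T,t_1+\tau\}\le CR$. ∎
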